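# Recentered Q-Chunking

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunked critics score sequences of $h$ actions, so each backup moves value information $h$ steps. In stochastic environments this speed comes with a bias. For $\varepsilon$-open-loop consistent data, Li, Park and Levine (2025) bound the sub-optimality of the learned policy by $3\varepsilon H\bar H$, where $H=1/(1-\gamma)$ and $\bar H=1/(1-\gamma^h)$. Their bound becomes $3\varepsilon H^2\bar H$ if the policy replans at every step. We show that the bias can be removed while keeping a multi-step speedup. Our method evaluates interruptible chunks against an anchor value function with one-step backups, and uses chunked backups only for a bounded increment over the anchor. Every round multiplies the earlier guarantee by a factor $\kappa<1$. When the optimal policy is deterministic, $n$ rounds give sub-optimality $H(3\varepsilon\bar H)^{n+1}$, so the earlier bound is the case $n=0$. If $h\le\sqrt H$, or the data covers optimal behavior at all states, we obtain a stationary $\delta$-optimal policy from $O((\bar H+\sqrt\varepsilon H)\log(H/\delta))$ backups. We also prove that a correction is necessary. We determine the exact worst case of uncorrected Q-chunking, and show that replanning does cost it an extra factor of $H$.

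## 1 Introduction

Temporal-difference (TD) learning can recover an optimal policy from off-policy data, but it propagates value slowly. A backup looks one step ahead, so the number of successive backups grows with the horizon $H$. Q-chunking (Li, Zhou and Levine, 2025) trains a critic on chunks of $h$ actions, which reduces this number to about $\bar H$.

Chunking introduces two errors. First, a chunk cannot react to the states it encounters. Second, the behavior policy did react, so conditioning on its later actions distorts the distribution of earlier transitions. Li, Park and Levine (2025), henceforth **LPL**, control both errors with an *open-loop consistency* condition. Their main theorem bounds the sub-optimality at convergence by $3\varepsilon H\bar H$. This leaves a choice between slow convergence to the optimum and fast convergence to a biased solution.

In this work, we turn the inconsistency of the data into a cost in backups. A chunked backup errs in proportion to the range of the function it propagates. We therefore apply it only to a small increment over an anchor, and refresh the anchor with one-step backups, which are unbiased.

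We make two contributions. The first settles the behavior of the uncorrected algorithm (Theorems 1 and 2). Its open-loop guarantee cannot be improved beyond truncation at $H$, and its closed-loop guarantee has the right order. The second, our main result, is **Recentered Q-chunking (RQC)**, whose sub-optimality starts at the LPL bound and decreases geometrically to zero (Theorem 3). We bound the number of backups needed (Theorems 4 and 5), and give a matching lower bound for small $\varepsilon$ (Proposition 3).

## 2 Related Work

**Theory of chunked critics.** The closest work is LPL, whose setting and consistency conditions we adopt. Song et al. (2026) regularize a one-step critic toward a chunked critic, and their error bound retains a term for the bias of the latter. Gireesh et al. (2026) give closed-loop bounds for adaptive chunk sizes under an adaptive consistency condition. Shin et al. (2026) and Chen et al. (2026) analyze adaptive chunk sizes under deterministic dynamics. We know of no earlier result that reaches the closed-loop optimum with a guaranteed multi-step speedup from inconsistent chunk data.

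**Correcting approximate backups.** Operator splitting value iteration (Rakhsha et al., 2022) corrects an approximate model with exact backups. Implicit-Euler value iteration (2026) also treats large model errors. These methods plan in an approximate one-step model, whereas a chunked critic describes only the open-loop sequences in the data. We take recentering and monotone underestimates from Sidford et al. (2018), and the capping of increments from Jin et al. (2024).

**Options, shaping and confounding.** Our anchor combines option interruption (Sutton et al., 1999) with step-by-step evaluation of a fixed action sequence, as in the g-formula (Robins, 1986). Policy extraction maximizes over several critics, as in generalized policy improvement (Barreto et al., 2017). Our variant for small $\varepsilon$ uses potential-based shaping (Ng et al., 1999), and is related to the separation of advantages from luck by Pan and Schölkopf (2024).

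## 3 Preliminaries

**Reinforcement learning.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $T$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. We write $R_{0:k}=\sum_{i<k}\gamma^ir(s_i,a_i)$. To *replay* a chunk $\mathbf a$ from $s$ is to execute it open-loop. The resulting law and expectation are $T(\cdot\mid s,\mathbf a)$ and $\mathbb E_T[\cdot\mid s,\mathbf a]$.

**Data.** Fix $h\ge2$. For each start state $s$ in the data, $P_{\mathcal D}(\cdot\mid s)$ is the law of a window $(s_0=s,a_0,\dots,a_{h-1},s_h)$. Windows are generated in the MDP by a possibly history-dependent behavior policy. Let $\mathcal A_\ell(s)$ be the set of length-$\ell$ action prefixes with positive probability. It is empty if $s$ is not a start state. A pair $(s,a)$ is *covered* if $a\in\mathcal A_1(s)$.

**Backups.** A backup computes one table of conditional expectations under $\mathcal D$, that is, one regression against fixed targets. A *chunked backup* conditions on $(s,\mathbf a)$. A *one-step backup* conditions only on $(s_0,a_0)$, and gives
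$$\mathcal Bf(s,a)=r(s,a)+\gamma\sum_{s'}T(s'\mid s,a)f(s')$$
on covered pairs. We set $\mathcal Bf=-\infty$ on other pairs, and $\mathcal Tf(s)=\max_a\mathcal Bf(s,a)$. A maximum over the empty set is $-\infty$.

**Q-chunking.** The nominal value $\hat V$ solves
$$\hat V(s)=\max_{\mathbf a\in\mathcal A_h(s)}\mathbb E_{\mathcal D}\big[R_{0:h}+\gamma^h\hat V(s_h)\mid s,\mathbf a\big]$$
at start states, and is $0$ elsewhere. The policy $\pi^+_{\rm ac}$ selects a maximizing chunk, or any chunk outside the data. Let $V^{(k)}$ be its true value when it executes $k$ actions and then replans. In the notation of LPL, $V^{(h)}=V^+_{\rm ac}$ and $V^{(1)}=V^\bullet$.

## 4 How much does uncorrected Q-chunking lose?

Table 1 summarizes the results of this section and of Section 6.

| Quantity | LPL | This work |
|---|---|---|
| Open-loop gap, uncorrected | $\le H(g_1+g_2)$ | worst case exactly $\Delta$ (Theorems 1, 2) |
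| Closed-loop gap, uncorrected | $O(\varepsilon H^2\bar H)$ | matching lower bound (Theorem 2) |
| Gap after $n$ rounds of correction | – | $\kappa^n\Delta$ (Theorem 3) |
| One-step policy extracted from $\hat V$ | $3\varepsilon H^2\bar H$ | $3\varepsilon H\bar H$ (Proposition 2) |
| Backups to reach any gap $\delta$ | – | $O((\bar H+\sqrt\varepsilon H)\log\frac H\delta)$ (Theorem 5) |

*Table 1: Summary of results. The quantities $g_1,g_2,\Delta$ are defined in (1). Coverage conditions appear in the statements.*

### 4.1 Assumptions and notations

**Definition 1 (Open-Loop Consistency; LPL).** Data is *strongly* $\varepsilon$-open-loop consistent (OLC) if, for all $s$, all $\mathbf a\in\mathcal A_h(s)$ and all $1\le k\le h$,
$$D_{\rm TV}\big(P_{\mathcal D}(s_k\mid s,\mathbf a),\,T(s_k\mid s,\mathbf a)\big)\le\varepsilon.$$
For the weak version, draw a chunk from $P_{\mathcal D}(\cdot\mid s)$ and replay it. The data is *weakly* $\varepsilon$-OLC if, for every start state, the resulting laws of $(s_k,a_k)$ for $1\le k<h$, and of $s_h$, are each within $\varepsilon$ of their laws in the data.

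Strong consistency implies weak consistency by averaging over chunks. Throughout, $\varepsilon\in(0,1/2)$ and the following assumption is in force.

**Assumption 1 (Consistency and Coverage).** Let $\pi^\star$ be a stationary optimal policy, and let $\mathcal S^\star$ be a set of states that $\pi^\star$ never leaves. Let $\mathcal D^\star$ consist of the windows of $\pi^\star$ started in $\mathcal S^\star$. Then:

1. $\mathcal D$ is strongly $\varepsilon$-OLC;
2. $\mathcal D^\star$ is weakly $\varepsilon$-OLC;
3. every chunk of $\mathcal D^\star$ at $s\in\mathcal S^\star$ belongs to $\mathcal A_h(s)$.

LPL require strong consistency in item 2. Their open-loop proof uses that $\mathcal S^\star$ is closed under $h$ steps of $\pi^\star$. We ask for closure under single steps, which holds when windows are cut from trajectories at every offset.

We write
$$g(x)=\frac{\gamma x}{1-(1-x)\gamma^h},\qquad g_1=g(\varepsilon),\qquad g_2=g(2\varepsilon),\qquad \Delta=H\min\{1,g_1+g_2\}.\tag{1}$$
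Note that $g_1\le g_2<1$ and $\Delta\le3\varepsilon H\bar H$. The main theorem of LPL (their Theorem 3) states that $V^\star-V^{(h)}\le H(g_1+g_2)$ on $\mathcal S^\star$.

### 4.2 Open-loop and closed-loop execution

We first check that the bounds of LPL survive the weaker condition on $\mathcal D^\star$.

**Theorem 1 (Uncorrected Q-Chunking).** On $\mathcal S^\star$ we have $V^\star-V^{(h)}\le\Delta$. If $\mathcal S^\star=\mathcal S$, then also $V^\star-V^{(k)}\le\Delta/(1-\gamma^k)$ for $1\le k<h$.

**Theorem 2 (Worst-case Uncorrected Q-Chunking).** Fix any $h\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Take suprema over states, and over instances of Assumption 1 in which $\mathcal S^\star=\mathcal S$ and $\mathcal D^\star$ is strongly $\varepsilon$-OLC.

(a) We have $\sup(V^\star-V^{(h)})=\Delta$.

(b) If $1\le k<h$ and $g_1+g_2\le1-\gamma^k$, then
$$\sup(V^\star-V^{(k)})\ \ge\ \frac{H(\gamma^hg_1+g_2)}{1-\gamma^k}\ \ge\ \frac{\Delta}{2(1-\gamma^k)}.$$

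The proofs are in Appendices A.2 and A.3. Part (a) corrects Theorem 4 of LPL, which asserts that the gap can approach $H(g_1+g_2)$ for all $\varepsilon<1/5$. For $h=2$, $\gamma=0.99$ and $\varepsilon=0.1$, that quantity exceeds $1.75H$, while no gap exceeds $H$.

The condition in (b) says that the upper bound of Theorem 1 is at most $H$. LPL ask whether the extra factor of $H$ for $k=1$ can be avoided. For their policy, under these assumptions, it cannot. In our example the best-looking chunk begins by waiting, so a replanning agent waits forever.

Any substantial improvement must therefore change the algorithm.

## 5 Recentered Q-chunking

Our method may abandon a chunk partway through. Its speed depends on how often a well-chosen chunk has to be abandoned.

**Definition 2 (Replay Failure).** A pair $(s,a)$ is *good* if $s\in\mathcal S^\star$ and $\pi^\star(a\mid s)>0$. For $\ell\le h$, let
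$$p_\ell=\max_{s\in\mathcal S^\star}\ \min_{\mathbf a\in\mathcal A_\ell(s)}T\big((s_k,a_k)\text{ is not good for some }k<\ell\mid s,\mathbf a\big).$$

This quantity needs no further assumption.

**Proposition 1 (Consistency Bounds Replay Failure).** We have $p_\ell\le(\ell-1)\varepsilon$. If $\pi^\star$ is deterministic and $\mathcal D^\star$ is strongly $\varepsilon$-OLC, then $p_\ell=0$.

The proof is in Appendix A.4.

Each round of RQC starts from an anchor $U$ and tries to raise it by at most $b$. It first scores every interruptible chunk as if the full increase $b$ were available at the end of the chunk. Chunked backups then subtract the part of that increase not yet achieved. This shortfall lies in $[0,b]$, so its bias is at most $\varepsilon b$.

We allow each entry of each backup to have error at most $\eta$. A superscript $-$ or $+$ means that $\eta$ has been subtracted from or added to the computed value. The result is then an underestimate or an overestimate by at most $2\eta$.

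**Algorithm 1 (RQC).**

*Given:* a length $\ell\le h$, integers $m\ge1$ and $n\ge0$, a number $p\in[p_\ell,1)$, a baseline policy $\pi_0$, a function $U_0$, and a number $e_0\ge0$. Set
$$\beta=\gamma^\ell,\quad\lambda=(1-p)\beta,\quad\sigma=\sum_{i<m}\lambda^i,\quad\theta=\frac{(1-p)(1-\beta)}{1/\sigma+\beta(p+2\varepsilon)},\quad\kappa=1-\theta.$$

**1. Value update.** For $t=0,\dots,n-1$, put $U=U_t$ and $b=\theta\kappa^te_0$.

- *Anchor ($\ell$ one-step backups).* Let $C_0=U+b$. For $j=1,\dots,\ell$, $a\in\mathcal A$ and $\mathbf u\in\mathcal A^{j-1}$, set
$$C_j(s,a\mathbf u)=\max\big\{U(s),\ \mathcal B^-[C_{j-1}(\cdot,\mathbf u)](s,a)\big\}.$$
- *Propagate ($m$ chunked backups).* Let $V_0=U$. For $i=0,\dots,m-1$, set
$$\hat Q_i(s,\mathbf a)=C_\ell(s,\mathbf a)-\beta\,\mathbb E^+_{\mathcal D}\big[(U+b-V_i)(s_\ell)\mid s,\mathbf a\big]-\beta\varepsilon b,$$
$$V_{i+1}(s)=\max\Big\{V_i(s),\ \min\Big\{U(s)+b,\ \max_{\mathbf a\in\mathcal A_\ell(s)}\hat Q_i(s,\mathbf a)\Big\}\Big\}.$$
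- Set $U_{t+1}=V_m$.

**2. Policy extraction ($\ell$ one-step backups).** Let $W_0=U_n$. For $j=1,\dots,\ell$, set $Q_j=\mathcal B^+W_{j-1}$ and $W_j=\max\{W_{j-1},\max_aQ_j(\cdot,a)\}$. Let $Q=\max_jQ_j$. Act greedily with respect to $Q$. At the first state where $\max_aQ(s,a)<U_0(s)$, switch permanently to $\pi_0$.

In the anchor step, the suffix $\mathbf u$ is a free input to the critic. It is not the continuation observed in the data, and this is why the step is unbiased.

We use two initializations.

- The *warm start* continues from Q-chunking. It takes $\pi_0=\pi^+_{\rm ac}$ executed in full chunks, $U_0=\underline V:=(\hat V-Hg_1)^+$, and $e_0=\Delta$.
- The *cold start* takes $U_0=0$ and $e_0=H$. In place of switching, it plays any fixed action and continues. Its output is stationary and deterministic.

**A variant for small $\varepsilon$.** When $6\varepsilon H<1$, a single one-step backup per round suffices. Let $\Gamma=\sum_{k=1}^{h-1}\gamma^k$, $\mu=\gamma^h+6\varepsilon\Gamma$ and $e_t=\mu^tH$. Starting from $U_0=0$, iterate
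$$f_t(s,a)=\max\{\mathcal BU_t(s,a)-U_t(s),\,-e_t\},$$
$$U_{t+1}(s)=U_t(s)+\max_{\mathbf a\in\mathcal A_h(s)}\mathbb E_{\mathcal D}\Big[\sum_{k<h}\gamma^kf_t(s_k,a_k)\Bigm| s,\mathbf a\Big]-2\varepsilon\Gamma e_t.\tag{2}$$

## 6 Results

**(Q1) Does recentering remove the bias?** It does, for every $\varepsilon$.

**Theorem 3 (RQC under Open-Loop Consistency).** Suppose $0\le U_0\le V^{\pi_0}$ everywhere, and $V^\star-U_0\le e_0$ on $\mathcal S^\star$. Both initializations satisfy this. Algorithm 1 uses $n(\ell+m)+\ell$ backups, and its policy $\pi$ satisfies
$$V^\star-V^\pi\le\kappa^ne_0+\frac{6\eta H}{1-p}\qquad\text{on }\mathcal S^\star.$$
Here $0\le\kappa<1$ and
$$\kappa\le\frac{2(p+\varepsilon)+\gamma^{\ell m}}{1-\gamma^\ell}.$$
In particular, with exact backups the warm start gives $V^\star-V^\pi\le\kappa^n\Delta$.

The proof is in Appendix A.5. By Proposition 1, any $\ell\le\min\{h,1/\varepsilon\}$ is admissible with $p=(\ell-1)\varepsilon$. In the deterministic case of that proposition we may take $\ell=h$ and $p=0$, which gives the following.

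**Corollary 1 (Powers of the LPL Bound).** Let $\pi^\star$ be deterministic and let $\mathcal D^\star$ be strongly $\varepsilon$-OLC. Use the warm start with exact backups, $\ell=h$, $p=0$ and $m=\lceil\bar H\ln(1/\varepsilon)\rceil$. Then
$$V^\star-V^\pi\le H\,(3\varepsilon\bar H)^{n+1}\qquad\text{on }\mathcal S^\star.$$

**(Q2) Must a reactive policy pay an extra factor of $H$?** No. The extraction step alone removes it.

**Proposition 2 (Closed-loop Extraction).** Suppose every state-action pair is covered. Apply the extraction step to $U_0=\underline V$ with $n=0$, $\ell=h$ and exact backups. The resulting policy never switches, so it is stationary and deterministic. It satisfies $V^\star-V^\pi\le\Delta\le3\varepsilon H\bar H$ on $\mathcal S^\star$.

The proof is in Appendix A.6.

**(Q3) How much of the speedup survives?** We take backups to be exact from here on. For small $\varepsilon$, the variant (2) contracts almost as fast as Q-chunking.

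**Theorem 4 (Contraction to the Closed-loop Optimum).** Let $\mathcal S^\star=\mathcal S$ and $6\varepsilon H<1$. The iterates (2) satisfy
$$0\le V^\star-U_n\le\mu^nH,\qquad\mu\le1-\frac{1-6\varepsilon H}{\bar H}.$$
A policy that is greedy for $\mathcal BU_n$ has sub-optimality at most $\mu^nH^2$.

**Theorem 5 (Backup Complexity).** Let $0<\delta\le1/4$. A stationary deterministic policy that is $\delta$-optimal on $\mathcal S^\star$ can be computed from a cold start with the following numbers of backups.

(a) For any positive integer $\ell\le\min\{h,\sqrt H,\varepsilon^{-1/2}\}$, it suffices to use
$$\frac H\ell\Big(11\ln\frac H\delta+3\Big).$$
If $p_\ell=0$, the same holds for $\ell\le\min\{h,\sqrt H,1/\varepsilon\}$.

(b) If $h\le\sqrt H$ or $\mathcal S^\star=\mathcal S$, it suffices to use $O\big((\bar H+\sqrt\varepsilon H)\log(H/\delta)\big)$, with an absolute constant.

The proofs are in Appendices A.7 and A.8. The latter also shows how to obtain the first claim of (a) without knowing $\varepsilon$.

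For the lower bound, call an algorithm *local* if it works as follows. It keeps a table at each state, initialized independently of the rewards. A backup recomputes the table at each $s$ from $P_{\mathcal D}(\cdot\mid s)$, the rewards in those windows, and the tables at the states in them. The action at $s$ is chosen from the table at $s$. Q-chunking and both cold-started methods are local.

**Proposition 3 (Lower Bound on Backups).** Let $h,N\ge1$. For every local algorithm using $N$ backups on windows of length $h$, there is an instance with perfectly consistent, fully covering data on which its sub-optimality is at least $\gamma^{Nh}H/2$. Hence accuracy $\delta$ requires $N\ge(\bar H-1)\ln\frac H{2\delta}$.

The proof, in Appendix A.9, is a standard chain argument (cf. Goyal and Grand-Clément, 2023). It shows that Theorem 5(b) is optimal among local algorithms, up to a constant, when $\varepsilon\le h^{-2}$ and $\gamma^h\ge1/2$. With $h=1$, it shows that local one-step methods need order $H\log(H/\delta)$ backups when $H\ge2$.

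## 7 Discussion

Open-loop inconsistency limits the accuracy of ordinary Q-chunking, and we have determined this limit exactly. After recentering, it affects only the rate of convergence.

Our analysis has limits. It counts successive regressions, not samples or arithmetic operations, and we report no experiments. Regression errors enter Theorem 3 as $O(\eta H)$, so we do not claim the reduced error accumulation of a purely chunked critic. We also do not know whether the term $\sqrt\varepsilon H$ is necessary. For $p_h=0$ and $h\le\sqrt H$, Theorem 5(a) replaces it by $\varepsilon H$. Whether this is possible in general remains open.

## A Proofs of main results

### A.1 Utility lemmata

We use the following facts without further comment.

- If a function takes values in an interval of length $c$, its expectations under two laws differ by at most $c$ times their TV distance.
- We have $\Gamma+\gamma^hH=\gamma H$, and $Hg(x)$ is the solution of $u=x\gamma H+(1-x)\gamma^hu$.
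- A good pair $(s,a)$ is covered, satisfies $Q^\star(s,a)=V^\star(s)$, and has all its successors in $\mathcal S^\star$.

The first lemma is a one-sided form of Lemma 2 of LPL.

**Lemma 1 (Coupling).** Let $D_{\rm TV}(P,P')\le x\le1$, and let $f,f'$ take values in $[0,H]$. Suppose $f-f'\le u$ on the support of $P$, where $0\le u\le H$. Then $\mathbb E_Pf-\mathbb E_{P'}f'\le xH+(1-x)u$.

*Proof.* Couple the laws so that the samples differ with probability at most $x$. The difference is at most $u$ when the samples agree, and at most $H$ otherwise. ∎

**Lemma 2 (Consequences of Consistency).**

(a) For $\ell\le h$ and $\mathbf a\in\mathcal A_\ell(s)$, the laws $P_{\mathcal D}(s_\ell\mid s,\mathbf a)$ and $T(s_\ell\mid s,\mathbf a)$ are within $\varepsilon$.

(b) For $s\in\mathcal S^\star$, let $\bar P$ draw a chunk $\mathbf a$ from $P_{\mathcal D^\star}(\cdot\mid s)$, and then draw states from $P_{\mathcal D}(\cdot\mid s,\mathbf a)$. The law of $(s_0,a_0)$ is the same under $\bar P$ and $P_{\mathcal D^\star}$. The laws of $(s_k,a_k)$ for $1\le k<h$, and of $s_h$, are within $2\varepsilon$.

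*Proof.* (a) The first law is a mixture over the full chunks extending $\mathbf a$. Each component is within $\varepsilon$ of the second law, which does not depend on the extension.

(b) Coverage makes $\bar P$ well defined. Compare both laws with the replay of a random chunk of $\mathcal D^\star$. Strong consistency of $\mathcal D$, averaged over chunks, bounds one distance by $\varepsilon$. Weak consistency of $\mathcal D^\star$ bounds the other. ∎

**Lemma 3 (Warm Start).** For every $s$,
$$\underline V(s)\le\mathbb E_T\big[R_{0:h}+\gamma^h\underline V(s_h)\mid s,\pi^+_{\rm ac}(s)\big].\tag{3}$$
Moreover, $\underline V\le V^{(h)}$ everywhere, and $V^\star-\underline V\le\Delta$ on $\mathcal S^\star$.

*Proof.* If $\underline V(s)=0$, then (3) is trivial. Otherwise $s$ is a start state. Since $\hat V-\underline V\le Hg_1$, Lemma 1 shows that $\hat V(s)$ exceeds the right side of (3) by at most
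$$\varepsilon\Gamma+\gamma^h\big(\varepsilon H+(1-\varepsilon)Hg_1\big)=Hg_1.$$
This proves (3). Iterating (3) gives $\underline V\le V^{(h)}$.

Let $u=\max_{\mathcal S^\star}(V^\star-\hat V)^+$. For $s\in\mathcal S^\star$,
$$V^\star(s)=\mathbb E_{\mathcal D^\star}[R_{0:h}+\gamma^hV^\star(s_h)\mid s],\qquad\hat V(s)\ge\mathbb E_{\bar P}[R_{0:h}+\gamma^h\hat V(s_h)].$$
Lemmas 1 and 2(b) give $u\le2\varepsilon\Gamma+\gamma^h(2\varepsilon H+(1-2\varepsilon)u)$, so $u\le Hg_2$. The last claim follows from $\underline V=\max\{0,\hat V-Hg_1\}$. ∎

### A.2 Proof of Theorem 1

The first claim follows from Lemma 3. Now let $\mathcal S^\star=\mathcal S$. No continuation from $s_k$ is worth more than $V^\star(s_k)$, so
$$V^\star(s)-\Delta\le V^{(h)}(s)\le\mathbb E_T[R_{0:k}+\gamma^kV^\star(s_k)\mid s,\pi^+_{\rm ac}(s)].$$
Subtracting the $k$-step Bellman equation of $V^{(k)}$ gives
$$\max(V^\star-V^{(k)})\le\Delta+\gamma^k\max(V^\star-V^{(k)}).\qquad∎$$

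### A.3 Proof of Theorem 2

Like LPL, we set an underestimated branch against an overestimated one. We build the branches differently, and add a waiting action.

**Step 1. The MDP.** The actions are $0,1,2$. The states are $X_i,Y_i$ with $i$ taken modulo $h$, together with $A_0,A_1,G,Z$. The parameters are $j\in\{0,\dots,h-1\}$, $c,c',w\in[0,1]$ and $\xi\in(0,1)$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $G$ | any | $1$ | $G$ |
| $Z$ | any | $0$ | $Z$ |
| $A_i$ | $i$ | $1$ | $G$ |
| $A_i$ | other | $0$ | $Z$ |
| $X_i$, $i\ne0$ | any | $c$ | $X_{i+1}$ |
| $Y_i$, $i\ne0$ | any | $c'$ | $Y_{i+1}$ |
| $Y_0$ | any | $c'$ | $G,Z,Y_1$ with probabilities $\xi\varepsilon,(1-\xi)\varepsilon,1-\varepsilon$ |
| $X_0$ | $0$ | $c$ | $A_0,A_1,X_1$ with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$ |
| $X_0$ | $1$ | $c'$ | as from $Y_j$ |
| $X_0$ | $2$ | $w$ | $X_0$ |

Let $\pi^\star$ play $i$ at $A_i$, a uniform action in $\{0,1\}$ at $X_1$, and $0$ elsewhere. Its optimality needs checking only at $X_0$. We do this in Steps 5 and 6.

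**Step 2. The data.** The *clumsy* policy agrees with $\pi^\star$, except that it plays $1-i$ at $A_i$. The *signal rule* plays $a_1=0$ with probability $1$, $\xi$ or $0$ when $s_1$ is $G$, $Y_1$ or $Z$, respectively. Otherwise it plays $a_1=1$. All its later actions are $0$.

- From $Y_0$, the behavior plays $0$ and then follows the signal rule.
- From $X_0$, it follows the clumsy policy with probability $1/2$. Otherwise it plays action $2$ exactly $j$ times, and then action $1$. After that it follows the signal rule if $j=0$, and plays zeros if $j\ge1$.
- From every other state, it replays a uniformly random chunk.

The chunks of $\pi^\star$ are $(0,i,0,\dots,0)$ with $i\in\{0,1\}$ at $X_0$, and $(0,\dots,0)$ at $Y_0$. So coverage holds with $\mathcal S^\star=\mathcal S$.

**Step 3. Strong consistency.** Windows whose actions do not depend on random transitions are exactly consistent. Every other window of $\mathcal D$ or $\mathcal D^\star$ contains one random transition, and only the next action depends on it. Both in the data and under replay, the path is the same function of the chunk and of that transition's outcome. It therefore suffices to compare the laws of the outcome. The two behaviors at $X_0$ have different first actions, so we can treat them separately.

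Under $\pi^\star$ or the clumsy policy, the conditional law on $(A_0,A_1,X_1)$ is $(2\varepsilon,0,1-2\varepsilon)$ or $(0,2\varepsilon,1-2\varepsilon)$. Under the signal rule, the conditional law on $(G,Z,Y_1)$ is $(\varepsilon,0,1-\varepsilon)$ if $a_1=0$, and $(0,\varepsilon,1-\varepsilon)$ if $a_1=1$. Each is within $\varepsilon$ of the true law.

**Step 4. Values.** Consider an $h$-step loop that pays $u$ per step. At its first transition it exits with probability $x$, and then pays an expected reward $y$ per step forever. Its value $L$ solves
$$L=u+xy\gamma H+(1-x)(u\Gamma+\gamma^hL),\qquad\text{so}\qquad L=H\big[u(1-g(x))+yg(x)\big].$$
Put $v=c(1-g_2)+g_2$. The formula gives the following values.

- The value of $\pi^\star$ at $X_0$ is $Hv$.
- Repeating clumsy chunks from $X_0$ has nominal value $H(v-g_2)$.
- The true value of $Y_0$ is $H[c'(1-g_1)+\xi g_1]$.
- Its nominal value is $\hat V(Y_0)=H[c'(1-g_1)+g_1]$.

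Let $M$ be the best nominal value of a chunk at $X_0$ that does not start with $0$. These chunks end in $Y_0$, $G$ or $Z$, so $M$ does not depend on $\hat V(X_0)$. The backup of a clumsy chunk is an affine contraction of $\hat V(X_0)$ with fixed point $H(v-g_2)$. Hence, if $M>H(v-g_2)$, then $\hat V(X_0)=M$ and $\pi^+_{\rm ac}(X_0)$ does not start with $0$.

**Step 5. Part (a).** Take $j=0$, $c=1$ and $w=0$. Then $v=1$, so $\pi^\star$ is optimal. Let $c_0=(1-g_1-g_2)^+/(1-g_1)<1$, and choose $c'\in(c_0,1]$. Then $M=\hat V(Y_0)>H(1-g_2)$. The learned policy enters the $Y$ loop, and
$$V^\star(X_0)-V^{(h)}(X_0)=H[1-c'(1-g_1)-\xi g_1].$$
This tends to $\Delta$ as $c'\downarrow c_0$ and $\xi\downarrow0$. Theorem 1 gives the reverse inequality.

**Step 6. Part (b).** Take $j=k$ and $c'=1$. Put $d=(1-\xi)\gamma^{h-k}g_1$, and set
$$c=\frac{1-d-g_2}{1-g_2},\qquad w=1-\frac{d+(1-\xi)g_2}{1-\gamma^k}.$$
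Then $v=1-d$. The condition $g_1+g_2\le1-\gamma^k$ gives $c\in[0,1]$ and $w\in[0,v]$. At $X_0$, action $1$ has true value $H(1-d)=Hv$. Action $2$ followed by $\pi^\star$ has value $w+\gamma Hv\le Hv$. So $\pi^\star$ is optimal.

Since $\hat V(Y_0)=H$,
$$M=H[w(1-\gamma^k)+\gamma^k]=H[v-(1-\xi)g_2]>H(v-g_2).$$
The selected chunk therefore starts with $k$ copies of action $2$. An agent that replans every $k$ steps never leaves $X_0$, and its gap is
$$H(v-w)=(1-\xi)\frac{H(\gamma^hg_1+g_2)}{1-\gamma^k}.$$
Let $\xi\downarrow0$. The second inequality in (b) follows from $g_2\ge g_1$. ∎

### A.4 Proof of Proposition 1

Under $\mathcal D^\star$ every pair is good. Replay a random chunk of $\mathcal D^\star$ from $s\in\mathcal S^\star$. The first pair is good. By weak consistency, each later pair fails to be good with probability at most $\varepsilon$. A union bound shows that some chunk fails within $\ell$ steps with probability at most $(\ell-1)\varepsilon$. Its prefix lies in $\mathcal A_\ell(s)$ by coverage.

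For the second claim, suppose two chunks of $\mathcal D^\star$ at $s$ first differ at index $k$. Since $\pi^\star$ is deterministic, $k\ge1$ and the two conditional laws of $s_k$ have disjoint supports. Both laws are within $\varepsilon$ of the replay law of the common prefix. This gives $1\le2\varepsilon$, a contradiction. So $\pi^\star$ plays a single chunk almost surely from $s$. The replay of that chunk has the same law as a window of $\pi^\star$, and never fails. ∎

### A.5 Proof of Theorem 3

The warm start satisfies the hypotheses by Lemma 3, and the cold start does so trivially. Define the monotone operators
$$\mathcal Kf=\max\{f,\mathcal Tf\},\qquad\mathcal F=\mathcal T\mathcal K^{\ell-1}.$$
Within a round, $U\le V_i\le V_{i+1}\le U+b$. Thus the shortfall $d_i=U+b-V_i$ lies in $[0,b]$. Lemma 2(a) gives
$$\big|\mathbb E_{\mathcal D}[d_i(s_\ell)\mid s,\mathbf a]-\mathbb E_T[d_i(s_\ell)\mid s,\mathbf a]\big|\le\varepsilon b.\tag{4}$$

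**Step 1. The constants.** Put $\nu=\lambda^m/\sigma$. Then $1/\sigma=1-\lambda+\nu$. Since $\sigma\ge\max\{1,m\lambda^{m-1}\}$,
$$\theta=\frac{(1-p)(1-\beta)}{1-\beta+2\beta(p+\varepsilon)+\nu},\qquad0\le\nu\le\min\{\beta^m,\beta/m\}.\tag{5}$$
So $0<\theta\le1$, and
$$\kappa\le\frac{p(1-\beta)+2\beta(p+\varepsilon)+\nu}{1-\beta}\le\frac{2(p+\varepsilon)+\beta^m}{1-\beta}.$$

**Step 2. An invariant.** We show that every iterate $V$ of every round satisfies
$$V\le\max\{U_0,\mathcal FV\}.\tag{6}$$
This holds for $V=U_0$. Suppose it holds for $V_i$. For $\mathbf u\in\mathcal A^j$, define
$$\tilde C_j(s,\mathbf u)=C_j(s,\mathbf u)-\gamma^j\mathbb E_T[d_i(s_j)\mid s,\mathbf u].$$
Then $\tilde C_0=V_i$. Using $d_i\ge0$, $\mathcal B^-\le\mathcal B$ and the Markov property of replay,
$$\tilde C_j(s,a\mathbf u)\le\max\big\{U(s),\ \mathcal B[\tilde C_{j-1}(\cdot,\mathbf u)](s,a)\big\}.$$
Induction on $j$ gives $\tilde C_j(\cdot,\mathbf u)\le\mathcal K^jV_i$. Applying the last display with $j=\ell$ then gives $\tilde C_\ell(\cdot,\mathbf a)\le\max\{U,\mathcal FV_i\}$.

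By (4), $\hat Q_i\le\tilde C_\ell$. Therefore
$$V_{i+1}\le\max\{V_i,\mathcal FV_i\}\le\max\{U_0,\mathcal FV_i\}\le\max\{U_0,\mathcal FV_{i+1}\}.$$

**Step 3. Progress of one chunked backup.** Let $\omega=4\eta H/(1-p)$, $e=\kappa^te_0$ and $\bar e=e+\omega$. Suppose that round $t$ starts with $V^\star-U\le\bar e$ on $\mathcal S^\star$. Suppose also that $V^\star-V_i\le\bar e-y$ on $\mathcal S^\star$, for some $y\in[0,b]$.

Fix $s\in\mathcal S^\star$, and replay a chunk $\mathbf a\in\mathcal A_\ell(s)$ whose failure probability is $q\le p$. Let $\tau$ be the first $k<\ell$ at which $(s_k,a_k)$ is not good, with $\tau=\ell$ if there is none. Then $s_\tau\in\mathcal S^\star$. All actions before $\tau$ are optimal, so
$$V^\star(s)=\mathbb E_T[R_{0:\tau}+\gamma^\tau V^\star(s_\tau)].$$

Unroll the anchor recursion. Use the second term of the maximum before time $\tau$, and the first term at time $\tau$ if $\tau<\ell$. Since $\sum_{k<\ell}\gamma^k=(1-\beta)H$,
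$$C_\ell(s,\mathbf a)\ge\mathbb E_T\big[R_{0:\tau}+\gamma^\tau U(s_\tau)+\beta b\,\mathbf 1_{\tau=\ell}\big]-2\eta(1-\beta)H.$$
Subtracting gives
$$V^\star(s)-C_\ell(s,\mathbf a)\le q\bar e+\beta\,\mathbb E_T\big[(V^\star-U-b)(s_\ell)\mathbf 1_{\tau=\ell}\big]+2\eta(1-\beta)H.$$
By (4) and $d_i\le b$,
$$C_\ell(s,\mathbf a)-\hat Q_i(s,\mathbf a)\le\beta\,\mathbb E_T\big[d_i(s_\ell)\mathbf 1_{\tau=\ell}\big]+\beta(q+2\varepsilon)b+2\eta.$$

Add these two inequalities. Since $V^\star-U-b+d_i=V^\star-V_i$ and $(1-\beta)H\ge1$,
$$V^\star(s)-\hat Q_i(s,\mathbf a)\le q\bar e+\beta(1-q)(\bar e-y)+\beta(q+2\varepsilon)b+4\eta(1-\beta)H.$$
The right side is nondecreasing in $q$, so we may replace $q$ by $p$. Using $4\eta H=(1-p)\omega$, we obtain
$$V^\star(s)-\hat Q_i(s,\mathbf a)\le\bar e-\lambda y-\big[(1-p)(1-\beta)e-\beta(p+2\varepsilon)b\big]=\bar e-\lambda y-\frac b\sigma.\tag{7}$$
The equality follows from $b=\theta e$ and the definition of $\theta$.

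**Step 4. Progress of one round.** Let $y_i=(b/\sigma)\sum_{j<i}\lambda^j$. Then $y_0=0$, $y_{i+1}=\lambda y_i+b/\sigma$ and $y_m=b$. We have $V_{i+1}(s)\ge\min\{U(s)+b,\hat Q_i(s,\mathbf a)\}$, and
$$V^\star(s)-U(s)-b\le\bar e-b\le\bar e-y_{i+1}.$$
So (7) gives $V^\star-V_i\le\bar e-y_i$ on $\mathcal S^\star$, by induction on $i$. At $i=m$ the bound is $\bar e-b=\kappa e+\omega$. Induction on rounds yields
$$V^\star-U_n\le\kappa^ne_0+\omega\qquad\text{on }\mathcal S^\star.\tag{8}$$

**Step 5. The policy.** Put $W=W_\ell=\max\{U_n,\max_aQ(\cdot,a)\}$. Since $\mathcal B^+\ge\mathcal B$, we have $W_{\ell-1}\ge\mathcal K^{\ell-1}U_n$. Hence
$$\max_aQ(\cdot,a)\ge\mathcal FU_n.\tag{9}$$
Together with (6) and $U_n\ge U_0$, this shows that $W=\max\{U_0,\max_aQ(\cdot,a)\}$.

At a switching state, $W(s)=U_0(s)\le V^\pi(s)$. For the cold start this holds without switching, because values are nonnegative. At any other state, $W_{j-1}\le W$ for all $j$ gives
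$$W(s)=Q(s,\pi(s))\le\mathcal BW(s,\pi(s))+2\eta,\qquad V^\pi(s)=\mathcal BV^\pi(s,\pi(s)).$$
If $z=\max(W-V^\pi)$ is positive, it is attained at a state of the second kind. Then $z\le\gamma z+2\eta$. Thus in all cases
$$V^\pi\ge W-2\eta H\ge U_n-2\eta H.$$
Combining this with (8) and $\omega+2\eta H\le6\eta H/(1-p)$ proves the theorem. ∎

### A.6 Proof of Proposition 2

Step 5 above does not involve $p$, and (6) is trivial when $n=0$. Every pair is covered, so (3) gives $\underline V\le\mathcal T^h\underline V\le\mathcal F\underline V$. By (9), $\max_aQ(\cdot,a)\ge\underline V$, and the policy never switches. Step 5 gives $V^\pi\ge\underline V$. Lemma 3 completes the proof. ∎

### A.7 Proof of Theorem 4

Suppose $x=V^\star-U_t$ takes values in $[0,e_t]$, as it does for $t=0$. Define
$$\phi(s,a)=x(s)-\gamma\sum_{s'}T(s'\mid s,a)x(s')\in[-e_t,e_t].$$
On covered pairs, $\mathcal BU_t-U_t=Q^\star-V^\star+\phi$. On other pairs, $f_t=-e_t$. Hence $-e_t\le f_t\le\phi\le e_t$ everywhere, and $f_t=\phi$ on good pairs.

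Under replay, and also under $\pi^\star$, the following sum telescopes:
$$\mathbb E\sum_{k<h}\gamma^k\phi(s_k,a_k)=x(s)-\gamma^h\mathbb Ex(s_h)\in[x(s)-\gamma^he_t,\ x(s)].$$

Let $M(s)$ be the maximum in (2). Comparing each chunk with its replay, and using $f_t\le\phi$, gives
$$M(s)\le x(s)+2\varepsilon\Gamma e_t.$$
The maximum is at least the expectation under $\bar P$. So Lemma 2(b), together with $f_t=\phi$ on good pairs, gives
$$M(s)\ge x(s)-\gamma^he_t-4\varepsilon\Gamma e_t.$$
It follows that $V^\star-U_{t+1}=x-M+2\varepsilon\Gamma e_t$ takes values in $[0,\mu e_t]$. The bound on $\mu$ follows from $\Gamma\le H/\bar H$.

Finally, let $\pi$ be greedy for $\mathcal BU_n$, and let $(s,a)$ be good. Then
$$Q^\star(s,\pi(s))\ge\mathcal BU_n(s,\pi(s))\ge\mathcal BU_n(s,a)\ge V^\star(s)-e_n.$$
Summing this loss over time gives $V^\star-V^\pi\le He_n=\mu^nH^2$. ∎

### A.8 Proof of Theorem 5

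(a) Use Algorithm 1 with the cold start and $m=\ell$. Take $p=(\ell-1)\varepsilon$ in the first case and $p=0$ in the second. In both cases,
$$p\le1/4,\qquad p+\varepsilon\le1/\ell,\qquad\ell\le H/\ell.$$
Also, $\ell\beta\le\sum_{k<\ell}\gamma^k=(1-\beta)H$. So (5) gives
$$\frac\ell\theta\le\frac{\ell+H\big(2(p+\varepsilon)+1/\ell\big)}{1-p}\le\frac{16H}{3\ell}.$$
Taking $n=\lceil\theta^{-1}\ln(H/\delta)\rceil$ makes $\kappa^nH\le\delta$. The number of backups is
$$2\ell n+\ell\le\frac{32H}{3\ell}\ln\frac H\delta+3\ell\le\frac H\ell\Big(11\ln\frac H\delta+3\Big).$$

(b) The largest $\ell$ allowed in the first case of (a) satisfies $H/\ell\le2\max\{H/h,\sqrt H,\sqrt\varepsilon H\}$. Moreover, $H/h\le\bar H$. If $h\le\sqrt H$, then $\sqrt H\le H/h$. If $\varepsilon>1/(12H)$, then $\sqrt H\le\sqrt{12\varepsilon}\,H$. In either case (a) gives the claim.

Otherwise $\mathcal S^\star=\mathcal S$ and $\varepsilon\le1/(12H)$. Theorem 4 then has $\mu\le1-1/(2\bar H)$. So $n=\lceil2\bar H\ln(H^2/\delta)\rceil$ iterations suffice, and they use $2n+1$ backups. ∎

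**Remark (Unknown $\varepsilon$).** Run the method of (a) with a common budget for each power of two $\ell\le\min\{h,\sqrt H\}$, using $\ell^{-2}$ in place of $\varepsilon$. The cold-start analysis does not use $\varepsilon<1/2$, so it applies to every run with $\ell^{-2}\ge\varepsilon$.

For each output $W$, compute $z=\max_s\big(W-\max\{0,\mathcal TW\}\big)^+$ and replace $W$ by $W-Hz$. Valid runs have $z=0$, by Step 5 of Appendix A.5. Since $Hz-z=\gamma Hz$, every shifted function satisfies $W\le\max\{0,\mathcal TW\}$. So does their pointwise maximum. By the argument of Step 5, a greedy policy for that maximum has value at least the maximum. It therefore meets the guarantee of every valid run, with an overhead factor of $O(\log h)$.

### A.9 Proof of Proposition 3

Let a root state have two actions, each leading into its own deterministic chain. Each chain reaches an absorbing state at depth $Nh$. One absorbing state pays $1$ per step, and all other rewards are $0$. The choice of the paying chain defines two instances. Let the data replay uniformly random chunks from every state. Both $\mathcal D$ and $\mathcal D^\star$ are then exactly consistent, and coverage is complete.

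By induction on $n$, after $n$ backups a table at depth $d$ depends only on rewards at depths less than $d+nh$. After $N$ backups, the action at the root therefore has the same law in both instances. In one of them it is wrong with probability at least $1/2$, for a loss of at least $\gamma^{Nh}H/2$. The bound on $N$ follows from $\ln(\gamma^{-h})\le\gamma^{-h}-1=1/(\bar H-1)$. ∎
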